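# The fast–slow limit of a planar scallop with Navier slip: a viscous glide cancels the switching law at first order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Maggistro and Zoppello proposed that a scallop can swim by obeying ideal-fluid dynamics when it moves fast and Stokes dynamics when it moves slowly. We compute the actual fast–slow limit of the Navier–Stokes equations for a smooth, mirror-symmetric swimmer in a planar periodic cell, with a fixed Navier slip length and strokes of arbitrary amplitude. The limit has a third phase: a glide, driven by a sheet of momentum that the fast stroke leaves on the boundary. The glide cancels the displacement of the switching model at first order in the amplitude. A generic swimmer still advances at second order, but in the same direction whether it opens fast or closes fast. For an open set of deformation modes, two small fast strokes separated by a suitable delay move it the other way. For the no-slip condition we prove the cancellation in a regime of vanishing amplitude and diverging Reynolds number.

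## 1 Introduction

A swimmer with one shape variable $\theta$ moves according to $\dot x=V_1(\theta)\dot\theta$ in a Stokes fluid, and according to $\dot x=V_2(\theta)\dot\theta$ in an irrotational ideal fluid. Neither law gives any displacement over a cycle. This is the scallop theorem [19].

Bagagiolo, Maggistro and Zoppello [2] observed that the swimmer chooses its own Reynolds number. In their first model the ideal law holds when $|\dot\theta|$ is large and the viscous law when it is small. A fast stroke from $\theta_0$ to $\theta_1$, followed by a slow return, then gives
$$\Delta x_{\rm sw}=\int_{\theta_0}^{\theta_1}(V_2-V_1)\,d\theta. \tag{1}$$
Exchanging the fast and slow halves reverses the motion. In their second model the regime depends on the sign of $\dot\theta$, and backward motion requires a delay. A recent model with controlled hydrodynamics is studied in [12].

Formula (1) rests on a scaling argument for the Navier–Stokes equations. We ask whether it is their limit when the duration $\varepsilon$ of the fast stroke tends to zero and the duration $T$ of the return tends to infinity. We answer this for a smooth, mirror-symmetric planar swimmer of constant area, in a periodic cell, with a fixed positive slip length.

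* **The limit exists at every amplitude** (Theorems 2 and 3). It is
$$\Delta x=\Delta x_{\rm sw}+\mathcal G. \tag{2}$$
During the fast stroke the ideal law is correct. The stroke also deposits an explicit sheet of momentum on the boundary, which depends only on $\theta_0$ and $\theta_1$. The term $\mathcal G$ is the distance covered in the Navier–Stokes flow issuing from that sheet.
* **The glide cancels (1) at first order** (Theorem 4). For amplitude $\delta$ one has $\Delta x=q\delta^2+O(\delta^3)$. Hence (1) fails near every shape at which $V_1\ne V_2$.
* **The direction does not depend on which half is fast** (Theorem 5). For every shape, $q\neq0$ for an open dense set of deformation modes, so small fast openings and small fast closings go the same way. For a nonempty open set of modes, two small fast strokes separated by a suitable delay go the other way.

With the no-slip condition we prove the cancellation when $\delta\varepsilon^{-3/4}\to0$ (Theorem 6). This still lets the Reynolds number $\delta/\varepsilon$ diverge. We do not treat no-slip strokes of fixed amplitude, or the non-Newtonian fluids behind the second model of [2].

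Reciprocal swimming with inertia has been studied by scaling arguments, formal expansions and simulation [16, 9, 8]. That drag can undo an inviscid recoil is a familiar idea; recoil locomotion in a viscous fluid is analysed in [6]. The closest rigorous work is that of Galdi, Muha and Radošević [10]. They obtain the second-order mean velocity of a three-dimensional no-slip body for small oscillations of fixed frequency. In (2) the amplitude is fixed and the Reynolds number tends to infinity.

Inviscid limits with Navier conditions are known on the time scale of the stroke, for fixed walls [13, 17] and for rigid bodies [18]. The glide occurs on the much longer viscous time scale. Our boundary layer is of the type constructed by Iftimie and Sueur [13]. The importance of its moments at long times was recognised by Coron, Marbach and Sueur [7].

The main difficulty is that a sheet of momentum has infinite energy, is critical for the Navier–Stokes scaling, and is not small. Its vorticity is the derivative of a measure, so it lies outside the theory of measure-valued vorticities [11, 1, 22]. We use the fact that each tangential frequency is amplified by only a bounded factor before viscosity damps it. A related frequency-by-frequency argument is used for vortex filaments in [3]. We carry it out on a curved boundary by a version of Calderón's transference method [4].

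Section 2 describes the swimmer and places both classical laws inside one exact equation. Section 3 proves the limit. Section 4 studies the net motion and its direction, and Section 5 treats the no-slip condition.

## 2 The scallop swimmer

### 2.1 Navier–Stokes fluid

Let $\mathbb T$ be the torus obtained from a rectangle centred at the origin, and let $e=(1,0)$. The shape variable $\theta$ ranges over a compact interval $I$. In the frame of the centre of mass $x(t)e$, the boundary of the swimmer is $\Gamma_\theta=X_\theta(S^1)$.

We assume that $X_\theta$ is a smooth family of embeddings into the open rectangle, that the enclosed area is constant, and that $X_\theta(-\sigma)$ is the mirror image of $X_\theta(\sigma)$ in the axis $\mathbb Re$. The swimmer has mass $m>0$. Its *deformation mode* is $d_\theta=\partial_\theta X_\theta\circ X_\theta^{-1}$. The exterior of $\Gamma_\theta$ in $\mathbb T$ is $\Omega_\theta$, with outer normal $\mathbf n$.

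The fluid has unit density and viscosity, and periodic velocity $U$ and pressure $\mathsf p$:
$$\partial_tU+U\cdot\nabla U+\nabla\mathsf p=\nabla^2U,\qquad \operatorname{div}U=0 .$$
Let $U_S=\dot xe+\dot\theta d_\theta$ be the velocity of the boundary and $D$ the symmetric gradient. For a fixed $\beta>0$ we impose
$$(U-U_S)\cdot\mathbf n=0,\qquad \big(2D(U)\mathbf n+\beta(U-U_S)\big)\cdot\mathbf n^\perp=0 .$$
The system starts from rest at $x=0$. Newton's law for the swimmer is then equivalent to conservation of momentum:
$$m\dot x+\int U\cdot e=0. \tag{3}$$
The solution is unique, hence symmetric, so there is no lateral force and no torque. From now on positions are measured from $x(t)e$.

### 2.2 Ideal fluid

Let $\Phi^d$ and $\Phi^e$ be periodic harmonic functions on $\Omega_\theta$ with normal derivatives $d_\theta\cdot\mathbf n$ and $e\cdot\mathbf n$. The potential flow satisfying (3) is $\dot\theta\nabla\Phi_\theta$, with $\dot x=V_2\dot\theta$, where
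$$\Phi_\theta=\Phi^d+V_2\Phi^e,\qquad V_2(\theta)=-\frac{\int\nabla\Phi^d\cdot\nabla\Phi^e}{m+\int\nabla\Phi^e\cdot\nabla\Phi^e}.$$
This is the usual added-mass law; see [5].

We use this flow as a system of coordinates. Fix a reference shape $\theta_*$ and write $\Omega,\Gamma$ for $\Omega_{\theta_*},\Gamma_{\theta_*}$. Put $P_\theta=\nabla\Phi_\theta-V_2e$. Since $P_\theta\cdot\mathbf n=d_\theta\cdot\mathbf n$, the equations
$$\partial_\theta\Psi_\theta=P_\theta\circ\Psi_\theta,\qquad\Psi_{\theta_*}=\mathrm{id}$$
define area-preserving diffeomorphisms $\Psi_\theta:\Omega\to\Omega_\theta$.

Let $\mathcal H$ be the space of $L^2$ divergence-free fields on $\Omega$ that are tangent to $\Gamma$, and let $\mathcal V=\mathcal H\cap H^1$. We write $|\cdot|$ for the $L^2$ norm and $\|\cdot\|$ for the $H^1$ norm. The push-forward of $W$ by $\Psi_\theta$ is $W^\theta$. With $\bar m=m+\operatorname{area}\Omega$, set
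$$
\begin{aligned}
\ell_\theta(W)&=-\bar m^{-1}\int_{\Omega_\theta}W^\theta\cdot e,\\
M_\theta(W,\varphi)&=\int_{\Omega_\theta}W^\theta\cdot\varphi^\theta-\bar m\,\ell_\theta(W)\ell_\theta(\varphi),\\
A_\theta(W,\varphi)&=2\int_{\Omega_\theta}DW^\theta:D\varphi^\theta+\beta\int_{\Gamma_\theta}W^\theta\cdot\varphi^\theta,\\
B_\theta(W,Y,\varphi)&=\int_{\Omega_\theta}(W^\theta\cdot\nabla Y^\theta)\cdot\varphi^\theta,\\
f_\theta(\varphi)&=-\int_{\Gamma_\theta}\big(2D(P_\theta)\mathbf n+\beta(P_\theta-d_\theta)\big)\cdot\varphi^\theta .
\end{aligned}
$$
We identify these forms with operators taking values in $\mathcal V'$.

Write the relative velocity as $u=U-\dot xe=\dot\theta P_\theta+W^\theta$. The full problem becomes
$$\frac{d}{dt}(M_\theta W)+A_\theta W+B_\theta(W,W)=\dot\theta f_\theta,\qquad \dot x=V_2(\theta)\dot\theta+\ell_\theta(W). \tag{4}$$

Indeed, the second equation is (3). It gives $U=\dot\theta\nabla\Phi_\theta+\tilde w$, with $\tilde w=W^\theta+\ell_\theta(W)e$. Regard $U$ as a one-form and let $\mathcal L$ denote the Lie derivative. Modulo exact forms, the fluid acceleration is
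$$(\partial_t+\mathcal L_u)U\equiv(\partial_t+\mathcal L_u)\tilde w\equiv(\partial_t+\dot\theta\mathcal L_{P_\theta})\tilde w+W^\theta\cdot\nabla W^\theta .$$
Its integral against $\varphi^\theta$ is $\frac d{dt}M_\theta(W,\varphi)+B_\theta(W,W,\varphi)$. Since $P_\theta$ is harmonic, integration by parts turns the viscous term into $-A_\theta(W,\varphi)+\dot\theta f_\theta(\varphi)$. We take (4) as the weak formulation.

We use the following standard facts about Stokes operators and planar flows [15, 20, 21]. All constants are uniform in $\theta\in I$.

**(F1)** The form $M_\theta$ is coercive on $\mathcal H$ because $m>0$. The form $A_\theta$ is coercive on $\mathcal V$ by Korn's inequality, and it has full elliptic regularity. With $\omega_\theta[W]=(\operatorname{curl}W^\theta)\circ\Psi_\theta$,
$$A_\theta(W,\varphi)=\int_\Omega\omega_\theta[W]\,\omega_\theta[\varphi]+\int_\Gamma\beta_\theta\,W\cdot\varphi, \tag{5}$$
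where $\beta_\theta$ is smooth. If $W\in\mathcal H$ and $\omega_\theta[W]\in L^2$, then $W\in\mathcal V$ and $\|W\|\le C(|\omega_\theta[W]|+|W|)$.

The Leray projector is bounded on $H^1$, and $\operatorname{curl}(M_\theta W)=\omega_\theta[W]$. Hence $M_\theta$ is an isomorphism of each of $\mathcal H$, $\mathcal V$ and $\mathcal V'$.

**(F2)** The form $B_\theta$ is antisymmetric in its last two arguments. Moreover,
$$\|B_\theta(W,Y)\|_{\mathcal V'}\le C\|W\|_{L^4}\|Y\|_{L^4},\qquad \|W\|_{L^4}^2\le C|W|\|W\|.$$

**(F3)** For Lipschitz $\theta$ and initial data in $\mathcal H$, the Galerkin method gives a unique solution of (4) in $C_t\mathcal H\cap L^2_{\rm loc}\mathcal V$. On bounded intervals it depends continuously on the data and on $\theta\in W^{1,\infty}$. It satisfies
$$\tfrac d{dt}M_\theta(W,W)+c\|W\|^2\le C|\dot\theta||W|^2+C\dot\theta^2 .$$

**(F4)** For constant $\theta$ and data in a bounded subset of $\mathcal H$,
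$$|W_1(t)-W_2(t)|\le Ce^{-ct}|W_1(0)-W_2(0)|,\qquad \|W(t)\|\le C_t|W(0)|\quad(t>0).$$

### 2.3 Viscous fluid

The Stokes flow relative to the body is given by $A_\theta W=\dot\theta f_\theta$. In a periodic cell, (3) then fixes $\dot x$. Let $\Lambda_\theta=A_\theta^{-1}\ell_\theta$, which is smooth in space and in $\theta$. The Stokes law is $\dot x=V_1\dot\theta$, where
$$V_1=V_2+\ell_\theta(A_\theta^{-1}f_\theta)=V_2+f_\theta(\Lambda_\theta). \tag{6}$$
Put $Q_\theta(W)=B_\theta(W,\Lambda_\theta,W)$, a bounded quadratic form on $\mathcal H$. The Lorentz reciprocal theorem takes the following form.

**Theorem 1 (Scallop identity).** *Every solution of (4) satisfies*
$$\dot x=V_1(\theta)\dot\theta-\frac d{dt}M_\theta(W,\Lambda_\theta)+\dot\theta\,M_\theta(W,\partial_\theta\Lambda_\theta)+Q_\theta(W). \tag{7}$$

*Proof.* Test the first equation of (4) with $\Lambda_{\theta(t)}$. Use $A_\theta(W,\Lambda_\theta)=\ell_\theta(W)$, formula (6) and the antisymmetry of $B_\theta$. ∎

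## 3 The switching law

A *snap* is a stroke $\theta(t)=\Theta(t/\varepsilon)$, $0\le t\le\varepsilon$, with a fixed Lipschitz profile $\Theta:[0,1]\to I$. Equation (4) suggests that $M_\theta W$ jumps by $\int f_\theta\,d\theta$ across a snap. In this section we prove that it does, and we solve (4) after the jump.

For $0<t\le2$ let
$$\|\varphi\|_t^2=\|\varphi\|^2+t^{-1}|\varphi|^2,$$
and let $\|\cdot\|_{t,*}$ be the dual norm on $\mathcal V'$. The trace inequality gives
$$\|\varphi\|_{L^2(\Gamma)}\le Ct^{1/4}\|\varphi\|_t. \tag{8}$$

### 3.1 The boundary layer

Choose positively oriented coordinates $(s,z)$, $0\le z\le3z_0$, near $\Gamma=\{z=0\}$. We take $s$ to be the arclength of the nearest point of $\Gamma$, and we normalise $z$ so that the area element is $ds\,dz$. The Euclidean metric is then $ds^2+dz^2+O(z)$. Let $\mathcal C=\{z<2z_0\}$, and let $\chi(z)$ be a cutoff supported in $\mathcal C$ and equal to $1$ for $z\le z_0$.

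A *sheet* is a functional $k(\varphi)=\int_\Gamma k(s)\varphi^s\,ds$ with smooth density. Each $f_\theta$ is a sheet.

For $\varphi\in\mathcal V$ put $\psi_\varphi=\int_0^z\varphi^s\,dz'$. Then $\varphi^z=-\partial_s\psi_\varphi$. Hardy's inequality in $L^2(\mathcal C)$ gives, for functions $a$ supported in $\mathcal C$,
$$|\psi_\varphi/z|_{\mathcal C}\le C|\varphi|,\qquad |\varphi^z/z|_{\mathcal C}\le C|\partial_s\varphi|_{\mathcal C},\qquad \Big|\int a\,\varphi^z\Big|\le C|z\partial_sa|\,|\varphi|. \tag{9}$$

Let $g$ be the pull-back of the Euclidean metric by $\Psi_\theta$, and let $\alpha_\theta(s)=g_{ss}(s,0)$. Since $\partial_z\varphi^z=-\partial_s\varphi^s$,
$$\omega_\theta[\varphi]=\partial_s(g\varphi)_z-\partial_z(g\varphi)_s=-g_{ss}\partial_z\varphi^s+\mathcal R\varphi. \tag{10}$$
Here $\mathcal R\varphi$ is a combination, with smooth coefficients, of the components of $\varphi$ and $\partial_s\varphi$.

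Fix $\theta_\pm\in I$ and $W^-\in\mathcal V$. Let $G(a,z)=(\pi a)^{-1/2}e^{-z^2/4a}$. We treat two cases together.

**First case: $0<\varepsilon\le1$.** Let $\Theta$ join $\theta_-$ to $\theta_+$, and let $\theta(t)=\Theta(\min(t/\varepsilon,1))$. Set $\lambda=1+\|W^-\|$ and
$$\mu(t,s,z)=\int_0^t\dot\theta(r)f_{\theta(r)}(s)\,G\Big(\int_r^t\alpha_{\theta(r')}(s)\,dr',z\Big)dr .$$

**Second case: $\varepsilon=0$.** Let $\theta\equiv\theta_+$ and let $k$ be any sheet. Set $\lambda=\|W^-\|+\|k\|_{C^3}$ and
$$\mu(t,s,z)=k(s)\,G(t\alpha_{\theta_+}(s),z).$$

Constants may depend on $\Theta$ and on an upper bound for $\lambda$, but never on $\varepsilon$. In both cases, for $t>0$ and scalar $\phi\in H^1$ supported in $\mathcal C$,
$$\frac d{dt}\int\mu\phi+\int\alpha_\theta\,\partial_z\mu\,\partial_z\phi=\dot\theta\int_\Gamma f_\theta\,\phi\,ds. \tag{11}$$

Define an approximate solution $W_a(t)\in\mathcal H$ through its momentum:
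$$M_\theta(W_a,\varphi)=M_{\theta_-}(W^-,\varphi)+\int\chi\mu\,\varphi^s. \tag{12}$$
Its leading part will be the wall jet
$$J=(\partial_z\psi,-\partial_s\psi)\in\mathcal V,\qquad \psi=\chi\int_0^zv\,dz',\qquad v=\mu/\alpha_\theta .$$
Put
$$E=W_a-J,\qquad bY=B_\theta(J,Y)+B_\theta(Y,J),\qquad r_a=\tfrac d{dt}(M_\theta W_a)+A_\theta W_a-\dot\theta f_\theta .$$

**Lemma 1.** *For $0<t\le1$ and $\bar t=t+\varepsilon$,*
$$|W_a|+\|E\|\le C\lambda\bar t^{-1/4},\qquad |E|\le C\lambda, \tag{13}$$
$$|b(Y,\varphi)|\le C\lambda\Big(\bar t^{-1/2}\big(|\partial_sY|_{\mathcal C}+|Y|\big)+\|Y\|\Big)|\varphi|_{\mathcal C}, \tag{14}$$
$$\|r_a\|_{\bar t,*}\le C\lambda\bar t^{-1/4},\qquad\|B_\theta(W_a,W_a)\|_{\bar t,*}\le C\lambda^2\bar t^{-1/4}. \tag{15}$$

*Proof.* We omit the factors $\lambda$, which follow from linearity in the data. For $i\le3$ and $j\le1$ we have the pointwise bounds
$$\partial_s^i\partial_z^jv=O\big(\bar t^{-(1+j)/2}e^{-cz^2/\bar t}\big). \tag{16}$$
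For $t\ge2\varepsilon$ this holds because the first argument of $G$ is comparable to $t$. For $t\le2\varepsilon$, use $|\dot\theta|\le C/\varepsilon$, together with $\int_0^ta^{-1/2}da=2\sqrt t$ and $\int_0^\infty za^{-3/2}e^{-cz^2/a}da=C$.

It follows that
$$|z^l\partial_s^i\partial_z^jv|\le C\bar t^{-1/4+(l-j)/2}\qquad(l=0,1).$$
Also $J^s-\chi v$, $\partial_z(J^s-\chi v)$ and $J^z$ are bounded, while $J$ and $z\partial_zJ$ are $O(\bar t^{-1/2})$. These bounds persist after two derivatives in $s$. In particular,
$$\|J\|_{L^1}\le C,\qquad |J|+|\partial_sJ|\le C\bar t^{-1/4},\qquad\|J\|\le C\bar t^{-3/4}.$$

*Proof of (13).* By (12),
$$M_\theta(E,\varphi)=\int\chi v(\alpha_\theta-g_{ss})\varphi^s-\int\chi v\,g_{sz}\varphi^z+O(|\varphi|).$$
The first integral is $O(|\varphi|)$ because $\alpha_\theta-g_{ss}=O(z)$. So is the second, by (9). Hence $|E|\le C$.

Testing (12) with rotated gradients of functions in $C_c^\infty(\Omega)$ gives
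$$\omega_\theta[W_a]=\omega_{\theta_-}[W^-]-\partial_z(\chi\mu). \tag{17}$$
By (10), $|\omega_\theta[J]+\partial_z(\chi\mu)|\le C\bar t^{-1/4}$. Thus $|\omega_\theta[E]|\le C\bar t^{-1/4}$, and (F1) gives (13).

*Proof of (14).* The form $b(Y,\varphi)$ is the integral over $\mathcal C$ of the $g$-product of $\varphi$ with
$$J^s\partial_sY+J^z\partial_zY+Y^s\partial_sJ+(Y^z/z)\,z\partial_zJ,$$
plus Christoffel terms that are bilinear in $J$ and $Y$. Apply the pointwise bounds on $J$ and (9).

*Proof of (15).* Insert (17) and (10) into (5). The errors are as follows.

* The term containing $W^-$ is $O(\|\varphi\|)$.
* Replacing $g_{ss}$ by $\alpha_\theta$ costs $C|z\partial_z(\chi\mu)|\,\|\varphi\|\le C\bar t^{-1/4}\|\varphi\|$.
* After integration by parts in $s$, the term $\int\partial_z(\chi\mu)\mathcal R\varphi$ is at most $C\bar t^{-3/4}|\varphi|$.
* By (8), the boundary term is at most $C\bar t^{1/2}\|W_a\|_{\bar t}\|\varphi\|_{\bar t}\le C\bar t^{-1/4}\|\varphi\|_{\bar t}$.
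* Moving $\chi$ from $\mu$ to $\varphi^s$ costs $C\|\varphi\|$, by (16).

Therefore
$$A_\theta(W_a,\varphi)=\int\alpha_\theta\,\partial_z\mu\,\partial_z(\chi\varphi^s)+O(\bar t^{-1/4}\|\varphi\|_{\bar t}).$$
Now (11) with $\phi=\chi\varphi^s$ gives the bound on $r_a$. Finally,
$$B_\theta(W_a,W_a)=\tfrac12bJ+bE+B_\theta(E,E).$$
By (14) the first two terms have $L^2$ norm at most $C\bar t^{-3/4}$. By (F2) the third has $\mathcal V'$ norm at most $C\bar t^{-1/4}$. ∎

### 3.2 Stability of the wall jet

In this subsection $t\ge\varepsilon$, so $\theta=\theta_+$ and $\bar t$ is comparable to $t$. We drop the index $\theta_+$.

A direct energy estimate based on (14) loses a factor $(t/t_0)^{C\lambda^2}$, which is too much for large strokes. The next lemma reduces the exponent to any $\gamma>0$. On an interval $[t_0,t']$ put
$$\mathcal N_\gamma(R)^2=\sup_t t^{-2\gamma}|R|^2+\int t^{-2\gamma}\|R\|_t^2\,dt,\qquad [F]_\gamma^2=\int t^{-2\gamma}\|F\|_{t,*}^2\,dt .$$

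**Lemma 2.** *For every $\gamma>0$ there are $T_0\in(0,1]$ and $C$ with the following property. If $t_0>0$, $\varepsilon\le t_0<t'\le T_0$, and $R\in C_t\mathcal H\cap L^2_t\mathcal V$ solves $M\dot R+AR+bR=F$, then*
$$\mathcal N_\gamma(R)\le C\big(t_0^{-\gamma}|R(t_0)|+[F]_\gamma\big).$$
*The same holds without the term $bR$.*

*Proof.* **Step 1: translations along the boundary.** Let $\chi_1(z)$ equal $1$ on $\mathcal C$ and vanish near $z=3z_0$. Let $\mathcal T_\sigma$ be the push-forward by the area-preserving map $(s,z)\mapsto(s-\sigma\chi_1(z),z)$, extended by the identity. For $|\sigma|\le1$ these are uniformly bounded isomorphisms of $\mathcal H$ and of $\mathcal V$. In $\mathcal C$ one has $(\mathcal T_\sigma R)(s,z)=R(s+\sigma,z)$ componentwise.

The field $Y_\sigma=\mathcal T_\sigma R$ solves
$$M^\sigma\dot Y_\sigma+A^\sigma Y_\sigma+b^\sigma Y_\sigma=\mathcal T_{-\sigma}^*F,$$
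where $M^\sigma(Y,\varphi)=M(\mathcal T_{-\sigma}Y,\mathcal T_{-\sigma}\varphi)$, and $A^\sigma,b^\sigma$ are defined in the same way.

The operator $M^\sigma$ is a matrix multiplication followed by the Leray projector, plus a smooth rank-one term. Its coefficients are smooth in $\sigma$. Hence $M^\sigma-M=O(\sigma)$ on $\mathcal H$ and on $\mathcal V$. By symmetry the same holds on $(\mathcal V',\|\cdot\|_{t,*})$, uniformly in $t$.

The form $A^\sigma-A$ is bounded by $C|\sigma|\|Y\|\|\varphi\|$. The form $b^\sigma$ is $b$ with its coefficients translated in $s$. The proof of (14) therefore bounds $b^\sigma-b$ by $C|\sigma|t^{-1/2}\|Y\||\varphi|$.

For small $\sigma$ the equation gives $\|\dot Y_\sigma\|_{t,*}\le C(\|F\|_{t,*}+\|R\|_t)$. Consequently
$$M\dot Y_\sigma+AY_\sigma+bY_\sigma=F_\sigma,\qquad\|F_\sigma\|_{t,*}\le C\|F\|_{t,*}+C|\sigma|\|R\|_t. \tag{18}$$

**Step 2: one frequency.** For small $h$ take $\eta\in C_c^\infty(-h,h)$ with $\int\eta^2=1$ and $\int\eta'^2\le Ch^{-2}$. Let $\hat Y$, $\hat Z$, $\hat F$ be the Fourier transforms in $\sigma$, at frequency $\xi$, of $\eta Y_\sigma$, $\eta'Y_\sigma$, $\eta F_\sigma$. Then
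$$M\partial_t\hat Y+A\hat Y+b\hat Y=\hat F,\qquad\text{and}\qquad \partial_s\hat Y=i\xi\hat Y-\hat Z\ \text{ in }\mathcal C .$$
Extend the forms sesquilinearly. By (14),
$$\tfrac d{dt}M(\hat Y,\hat Y)+c\|\hat Y\|^2\le Ct^{-1/2}|\partial_s\hat Y|_{\mathcal C}|\hat Y|_{\mathcal C}+Ct^{-1/2}|\hat Y|^2+2\|\hat F\|_{t,*}\|\hat Y\|_t .$$

Let $K\geq 1$. If $|\xi|\sqrt t\le K$, the first term on the right is at most
$$C|\xi|t^{-1/2}|\hat Y|^2+C|\hat Z|\|\hat Y\|_t.$$
If $|\xi|\sqrt t>K$, then $t^{-1/2}|\hat Y|_{\mathcal C}\le CK^{-1}(\|\hat Y\|+|\hat Z|)$, so that term is at most
$$CK^{-1}\|\hat Y\|^2+C|\hat Z|\|\hat Y\|.$$
Fix $K$ large enough to absorb $CK^{-1}\|\hat Y\|^2$. In both cases,
$$\tfrac d{dt}M(\hat Y,\hat Y)+\tfrac c2\|\hat Y\|^2\le a_\xi(t)M(\hat Y,\hat Y)+C\big(\|\hat F\|_{t,*}+|\hat Z|\big)\|\hat Y\|_t,$$
where $a_\xi(t)=Ct^{-1/2}\big(1+|\xi|\mathbf 1_{|\xi|\sqrt t\le K}\big)$. The essential point is that
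$$\int_0^1a_\xi\,dt\le 2C(1+K)\qquad\text{for every }\xi .$$

Multiply the inequality by $t^{-2\gamma}\exp(-\int_0^ta_\xi)$. The derivative of $t^{-2\gamma}$ supplies the term $t^{-1}|\hat Y|^2$ on the left. Young's inequality then gives
$$\mathcal N_\gamma(\hat Y)^2\le C\Big(t_0^{-2\gamma}|\hat Y(t_0)|^2+[\hat F]_\gamma^2+\int t^{-2\gamma}|\hat Z|^2dt\Big),$$
with $C$ independent of $\xi$, $h$ and $T_0$.

**Step 3: summation.** Integrate in $\xi$. Use Plancherel's theorem, (18), and
$$\int|\hat Z|^2d\xi\le Ch^{-2}|R|^2\le Ch^{-2}T_0\|R\|_t^2.$$
The result is
$$\mathcal N_\gamma(R)^2\le C\big(t_0^{-2\gamma}|R(t_0)|^2+[F]_\gamma^2\big)+C(h^2+T_0h^{-2})\,\mathcal N_\gamma(R)^2 .$$
Choose $h=T_0^{1/4}$ and $T_0$ small. ∎

**Lemma 3.** *Let $0<\gamma<1/4$. There are $T_0>0$ and $C$ with the following property. Let $t_0>0$ and $\varepsilon\le t_0<T_0$. If $W$ solves (4) on $[t_0,T_0]$ and $R=W-W_a$ satisfies $|R(t_0)|\le t_0^\gamma$, then*
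$$\mathcal N_\gamma(R)\le C\big(t_0^{-\gamma}|R(t_0)|+\lambda\big). \tag{19}$$
*Any two such solutions satisfy*
$$\mathcal N_\gamma(W_1-W_2)\le Ct_0^{-\gamma}|W_1(t_0)-W_2(t_0)|. \tag{20}$$

*Proof.* The field $R$ solves the equation of Lemma 2 with
$$-F=r_a+B(W_a,W_a)+B(E,R)+B(R,E)+B(R,R).$$
By (15) and $\gamma<1/4$, the first two terms have $[\,\cdot\,]_\gamma\le C\lambda$. We also have $\|E\|_{L^4}\le C\lambda t^{-1/8}$, $\|Y\|_{L^4}\le Ct^{1/4}\|Y\|_t$ and $\|Y\|_{L^4}\|Z\|_{L^4}\le C(|Y|\|Z\|+\|Y\||Z|)$. Hence
$$[B(E,Y)+B(Y,E)]_\gamma\le C\lambda T_0^{1/8}\mathcal N_\gamma(Y),\qquad [B(Y,Z)]_\gamma\le CT_0^\gamma\mathcal N_\gamma(Y)\mathcal N_\gamma(Z). \tag{21}$$
Thus $\mathcal N=\mathcal N_\gamma(R)$, computed on $[t_0,t']$, satisfies
$$\mathcal N\le C\big(t_0^{-\gamma}|R(t_0)|+\lambda\big)+CT_0^{1/8}\mathcal N+CT_0^\gamma\mathcal N^2 .$$
For small $T_0$, continuity in $t'$ gives (19).

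The difference $Y=W_1-W_2$ solves the same linear equation with
$$-F=B(E,Y)+B(Y,E)+B(R_1,Y)+B(Y,R_2).$$
By (19) and (21) this term is absorbed for small $T_0$, which gives (20). ∎

### 3.3 The glide

For $p\in\mathcal V'$, let $S_\theta(t)p$ be the solution $L$ of
$$M_\theta\dot L+A_\theta L=0,\qquad M_\theta L(0)=p,$$
given by the analytic semigroup on $\mathcal V'$.

A *glide from $p$ at the shape $\theta$* is a solution $W\in C((0,\infty);\mathcal H)\cap L^2_{\rm loc}((0,\infty);\mathcal V)$ of (4), with constant $\theta$, such that for some $\gamma>0$
$$|W(t)-S_\theta(t)p|=O(t^\gamma)\qquad(t\to0).$$

**Theorem 2.** *Let $p=M_{\theta_-}W^-+k$, where $W^-\in\mathcal V$ and $k$ is a sheet of any size. There is exactly one glide from $p$ at the shape $\theta_+$. It satisfies $M_{\theta_+}W(t)\to p$ in $\mathcal V'$ as $t\to0$. With $\lambda=\|W^-\|+\|k\|_{C^3}$,*
$$|W(t)|\le C\lambda t^{-1/4}e^{-ct},\qquad|W(t)-S_{\theta_+}(t)p|\le C\lambda^2e^{-ct}. \tag{22}$$
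*The constants are uniform for bounded $\lambda$.*

*Proof.* Use $W_a$ with $\varepsilon=0$, and write $L=S_{\theta_+}(t)p$. By (15), $r_a$ is the sum of a term of size $t^{-1/4}$ in $\mathcal V'$ and a term of size $t^{-3/4}$ in $\mathcal H$. The solution of $M\dot Z+AZ=r_a$, $Z(0)=0$, therefore satisfies $|Z|\le C\lambda t^{1/4}$. Since $MW_a(t)\to p$ in $\mathcal V'$, we have $W_a-Z=L$. Thus
$$|W_a-L|\le C\lambda t^{1/4}. \tag{23}$$

*Uniqueness.* Given two glides, (23) provides $\gamma\in(0,1/8)$ such that both equal $W_a+O(t^{2\gamma})$ in $\mathcal H$. By (20) their difference on $[t_0,T_0]$ is $O(t_0^\gamma)$. Let $t_0\to0$, and use (F3) after time $T_0$.

*Existence.* Let $W^{t_0}$ be the solution that equals $W_a(t_0)$ at time $t_0$. By (19), $\mathcal N_{1/5}(W^{t_0}-W_a)\le C\lambda$. For $t_0'<t_0$, estimate (20) then gives
$$\mathcal N_{1/10}(W^{t_0}-W^{t_0'})\le Ct_0^{1/10}\qquad\text{on }[t_0,T_0].$$
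So $W^{t_0}$ converges in $C_t\mathcal H\cap L^2_t\mathcal V$ on compact subsets of $(0,T_0]$. The limit $W$ solves (4) and satisfies
$$\mathcal N_{1/5}(W-W_a)\le C\lambda\qquad\text{on }(0,T_0]. \tag{24}$$
Extend it by (F3). It is a glide by (23), and so $MW(t)\to p$. The first bound in (22) follows from (13), (24) and (F4).

*The second bound.* The field $W-L$ solves the linear equation with $F=-B(W,W)$. By (14), (15), (21) and (24), $[F]_{1/10}\le C\lambda^2$. Apply Lemma 2 without $b$ and let $t_0\to0$. This gives $|W-L|\le C\lambda^2$ on $(0,T_0]$.

For later times, the energy inequality gives $\int_{T_0}^\infty e^{ct}|W|^2\|W\|^2dt\le C\lambda^4$. The linear energy estimate and (F2) finish the proof. ∎

### 3.4 Passage to the limit

Fix times $0=t_1<\dots<t_n$, shapes $\theta_0,\dots,\theta_n\in I$, and Lipschitz profiles $\Theta_j$ joining $\theta_{j-1}$ to $\theta_j$. Let the swimmer perform the snap $\Theta_j$ during $[t_j,t_j+\varepsilon]$ and keep its shape at all other times. Let $x^\varepsilon$ be its position.

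The limit is the following hybrid system. It starts from $W=0$, $x=0$, and we set $t_{n+1}=\infty$.

* At time $t_j$ the position jumps by $\int_{\theta_{j-1}}^{\theta_j}V_2\,d\theta$, and the momentum becomes
$$p_j=M_{\theta_{j-1}}W(t_j^-)+\int_{\theta_{j-1}}^{\theta_j}f_\theta\,d\theta. \tag{25}$$
* On $(t_j,t_{j+1})$ the field $W$ is the glide from $p_j$ at the shape $\theta(t)=\theta_j$, and $\dot x=\ell_{\theta_j}(W)$.

By (F4), $W(t_j^-)\in\mathcal V$, so Theorem 2 makes this system well defined. It does not involve the profiles $\Theta_j$.

To close the cycle, fix $t_*>t_n$ and a Lipschitz profile $\Theta_0$ joining $\theta_n$ to $\theta_0$. Let $x^{\varepsilon,T}$ be the position when the swimmer also performs the return $\Theta_0((t-t_*)/T)$ during $[t_*,t_*+T]$.

**Theorem 3 (Fast–slow limit).** *Consider any swimmer of Section 2.1 and any such sequence of snaps, of arbitrary amplitudes. There are $C,\kappa>0$ such that, for small $\varepsilon$,*
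$$|x^\varepsilon(t)-x(t)|\le C\varepsilon^\kappa\qquad\text{for all }t\in[0,\infty]\setminus\bigcup_j[t_j,t_j+\varepsilon].$$
*Moreover, as $\varepsilon\to0$ and $T\to\infty$, with no relation between them,*
$$x^{\varepsilon,T}(\infty)\longrightarrow\Delta x=\int_{\theta_0}^{\theta_n}(V_2-V_1)\,d\theta+\mathcal G,\qquad\mathcal G=\int_0^\infty\ell_{\theta(t)}(W)\,dt. \tag{26}$$

*Proof.* **Step 1: one snap.** Let $W^\varepsilon$ solve (4) for a single snap from $\theta_-$ to $\theta_+$. Assume that $|W^\varepsilon(0)-W^-|=O(\varepsilon^\kappa)$, with $W^-\in\mathcal V$ and $0<\kappa\le1/4$. Let $W$ be the glide from $M_{\theta_-}W^-+k$, where $k=\int_{\theta_-}^{\theta_+}f_\theta\,d\theta$. We claim that
$$|W^\varepsilon|\le Ct^{-1/4}\quad(t\le\sqrt\varepsilon),\qquad|W^\varepsilon-W|\le C\varepsilon^{\kappa/6}e^{-ct}\quad(t\ge\sqrt\varepsilon). \tag{27}$$

Write $W_a^\varepsilon$ and $W_a^0$ for the two approximate solutions, and put $R=W^\varepsilon-W_a^\varepsilon$. On $[0,\varepsilon]$ we have $|\dot\theta|\le C/\varepsilon$ and
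$$|B_\theta(R,W_a^\varepsilon,R)|\le C\big(\|J\|_{L^\infty}+\|E\|\big)|R|\|R\|\le C\varepsilon^{-1/2}|R|\|R\|.$$
With (15), the energy estimate reads
$$\tfrac d{dt}M_\theta(R,R)\le C\varepsilon^{-1}|R|^2+C\varepsilon^{-1/2}.$$
Hence $|R|\le C\varepsilon^\kappa$ on $[0,\varepsilon]$. Put $\gamma=\kappa/3$. Estimate (19), with exponent $2\gamma$ and initial time $\varepsilon$, gives $|R|\le Ct^{2\gamma}$ on $[\varepsilon,T_0]$. Together with (13), this proves the first bound in (27).

For $t\ge2\varepsilon$, the first argument of $G$ in the definition of $\mu$ is $t\alpha_{\theta_+}+O(\varepsilon)$. Also $\int_0^\varepsilon\dot\theta f_\theta\,dr=k$, and $\partial_aG$ has norm $Ca^{-5/4}$ in $L^2_z$. By (12),
$$|W_a^\varepsilon-W_a^0|\le C\varepsilon t^{-5/4}.$$
At $t_0=\sqrt\varepsilon$, both $W^\varepsilon$ and $W$ are therefore within $Ct_0^{2\gamma}$ of $W_a^0$; for $W$ this is (24). Apply (20) around $W_a^0$. It gives $|W^\varepsilon-W|\le Ct_0^\gamma=C\varepsilon^{\kappa/6}$ on $[t_0,T_0]$. Then (F4) gives the second bound in (27).

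**Step 2: several snaps.** Apply Step 1 successively with $W^-=W(t_j^-)$, starting from the exponent $1/4$. This yields
$$\int_0^\infty|W^\varepsilon-W|\,dt\le C\varepsilon^\kappa,\qquad\kappa=6^{-n}/4.$$
The snap intervals contribute $O(\varepsilon^{3/4})$ to the integrals of $|W^\varepsilon|$ and $|W|$. The second equation of (4) now gives the first assertion.

**Step 3: the slow return.** Fix $t'>t_*$. On $[t_*,t']$ the shape tends to the constant $\theta_n$ in $W^{1,\infty}$. By (F3) and (27),
$$W^{\varepsilon,T}(t')\to W(t'),\qquad x^{\varepsilon,T}(t')\to x(t').$$
Put $w=|W^{\varepsilon,T}(t')|$. After time $t'$ we have $|\dot\theta|\le C/T$ and $\int\dot\theta^2dt\le C/T$. For large $T$ the energy inequality gives $\int_{t'}^\infty|W^{\varepsilon,T}|^2dt\le C(w^2+1/T)$. Integrating (7), we obtain
$$\Big|x^{\varepsilon,T}(\infty)-x^{\varepsilon,T}(t')-\int_{\theta(t')}^{\theta_0}V_1\,d\theta\Big|\le C(w+w^2+1/T).$$
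Let $\varepsilon\to0$ and $T\to\infty$, and then let $t'\to\infty$ using (22). ∎

**Remark 1.** By a change of time scale, a stroke of unit duration in a fluid of viscosity $\nu$, with the same slip length, is a snap with $\varepsilon=\nu$. As $\nu\to0$, the position at any fixed time after the stroke tends to $\int V_2\,d\theta$. The final position tends to $\int V_2\,d\theta+\mathcal G$. So $\mathcal G$ is exactly the amount by which the inviscid and long-time limits fail to commute.

## 4 Net motion and controllability

### 4.1 Cancellation of the switching term

Take $\theta_*$ in the interior of $I$. In this section, objects without an index are evaluated at $\theta_*$, and $\Lambda'=\partial_\theta\Lambda_\theta|_{\theta_*}$. Let $L(t)=S(t)f$ for $t>0$ and $L(t)=0$ for $t<0$. Define
$$q=\tfrac12f(\Lambda')+\int_0^\infty Q(L(t))\,dt,$$
$$q_\tau=f(\Lambda')-M(L(\tau),\Lambda')+\int_0^\infty Q\big(L(t)-L(t-\tau)\big)\,dt .$$

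**Theorem 4.** *At every amplitude, the displacement (26) equals*
$$\Delta x=\sum_{j=1}^n\Big[\int_{\theta_{j-1}}^{\theta_j}f_\theta(\Lambda_{\theta_j}-\Lambda_\theta)\,d\theta+M_{\theta_{j-1}}\big(W(t_j^-),\Lambda_{\theta_j}-\Lambda_{\theta_{j-1}}\big)\Big]+\int_0^\infty Q_{\theta(t)}(W)\,dt. \tag{28}$$
*As $\delta\to0^+$ the following expansions hold.*

*(a) For one snap from $\theta_0$ to $\theta_1$, both within $\delta$ of $\theta_*$, followed by a slow return,*
$$\Delta x=q\,(\theta_1-\theta_0)^2+O(\delta^3).$$

*(b) For a snap from $\theta_*$ to $\theta_*+\delta$, followed after a fixed delay $\tau>0$ by a snap back,*
$$\Delta x=q_\tau\delta^2+O(\delta^3).$$

*In particular, (1) is false for all sufficiently small nonzero strokes from any interior shape $\theta_*$ with $V_1(\theta_*)\ne V_2(\theta_*)$.*

*Proof.* Integrate (7) over $(t_j,t_{j+1})$ and use Theorem 2:
$$\int_{t_j}^{t_{j+1}}\ell_{\theta_j}(W)\,dt=p_j(\Lambda_{\theta_j})-M_{\theta_j}\big(W(t_{j+1}^-),\Lambda_{\theta_j}\big)+\int_{t_j}^{t_{j+1}}Q_{\theta_j}(W)\,dt .$$
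Insert (25), sum over $j$, and use (6). This gives (28).

For the expansions we need the dependence of $S_\theta$ on $\theta$. Let $\zeta$ lie on the imaginary axis, or on the rays $-c+re^{\pm3\pi i/4}$, $r\ge0$, with $c>0$ small. Use the norm $\|\cdot\|_t$ with $t=(1+|\zeta|)^{-1}$. In this norm the form $\zeta M_\theta+A_\theta$ is bounded, coercive in modulus, and Lipschitz in $\theta$, all uniformly. By (8), every sheet $k$ satisfies
$$|(\zeta M_\theta+A_\theta)^{-1}k|\le C(1+|\zeta|)^{-3/4}\|k\|_{L^2(\Gamma)}. \tag{29}$$
The same bound holds for the $\theta$-derivative of the resolvent. Laplace inversion along the rays gives
$$|S_\theta(t)k|+|\partial_\theta S_\theta(t)k|\le Ct^{-1/4}e^{-ct}\|k\|_{L^2(\Gamma)}. \tag{30}$$

In case (a), $p_1=(\theta_1-\theta_0)f+O(\delta^2)$ in $C^3(\Gamma)$. By (22) and (30),
$$|W(t)-(\theta_1-\theta_0)L(t)|\le C\delta^2t^{-1/4}e^{-ct}.$$
The right side is square integrable in time, and $Q_\theta$ is Lipschitz in $\theta$. So the last term of (28) is $(\theta_1-\theta_0)^2\int Q(L)\,dt+O(\delta^3)$. The first term is $\frac12(\theta_1-\theta_0)^2f(\Lambda')+O(\delta^3)$, and the second vanishes.

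In case (b) the same estimate holds up to time $\tau$, and $\|W(\tau^-)\|\le C\delta$ by (F4). Hence $p_2=\delta(ML(\tau)-f)$, up to an element of $\mathcal H$ and a sheet, both of size $\delta^2$. By (22) and (30),
$$W=\delta\big(L-L(\cdot-\tau)\big)+O(\delta^2)\qquad\text{in }L^2(0,\infty;\mathcal H).$$
Insert this in (28).

The last assertion follows because $\Delta x_{\rm sw}=(V_2-V_1)(\theta_*)(\theta_1-\theta_0)+O(\delta^2)$. ∎

### 4.2 Forward and backward motion

Fix the cell, $m$, $\beta$ and the curve $\Gamma$. Let $\mathcal D$ be the space of smooth mirror-symmetric vector fields $d$ on $\Gamma$ with $\int_\Gamma d\cdot\mathbf n=0$, with the $C^\infty$ topology. Every $d\in\mathcal D$ is the mode $d_{\theta_*}$ of some swimmer: extend $d$ by a stream function to a symmetric divergence-free field, and let $\Gamma$ flow.

The field $P$ and the sheet $f$ depend linearly and continuously on $d$. So does
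$$\Lambda'=A^{-1}\big(\partial_\theta\ell-(\partial_\theta A)\Lambda\big),$$
because $\partial_\theta\ell$ and $\partial_\theta A$ are linear in $\partial_\theta\Psi=P$. Thus $V_1-V_2$ is a continuous linear form on $\mathcal D$, and $q,q_\tau$ are continuous quadratic forms.

**Theorem 5.** *For every smooth mirror-symmetric $\Gamma$ as in Section 2.1 and all $m,\beta>0$, the following hold.*

*(a) For $d$ in an open dense subset of $\mathcal D$, both $V_1-V_2$ and $q$ are nonzero. For such a swimmer and small $\delta>0$, consider the two fast–slow cycles between $\theta_*$ and $\theta_*+\delta$. Their limiting displacements both have the sign of $q$, whereas (1) gives them opposite signs.*

*(b) There are $\tau>0$ and a nonempty open subset of $\mathcal D$ on which $q>0>q_\tau$. For each swimmer whose mode lies in this set there is $r>0$ with the following property. Every $x_f\in(-r,r)$ is the final position $x(\infty)$, under the Navier–Stokes dynamics, for some closed Lipschitz stroke of finite duration starting from rest at $\theta_*$.*

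*Proof.* Place $s=0$ on the axis, so that the reflection is $s\mapsto-s$. The field $\Lambda$ is symmetric, so $\Lambda^s|_\Gamma$ is odd.

**Step 1: $\partial_s\Lambda^s$ changes sign on $\Gamma$.** This function has mean zero. If it did not change sign it would vanish, and oddness would give $\Lambda=0$ on $\Gamma$. The natural boundary condition of (5) would then give $\omega[\Lambda]=0$ on $\Gamma$.

Since $\Lambda$ is a Stokes flow with constant force, $\omega[\Lambda]$ is harmonic. It would therefore vanish identically, and (5) would give $\ell=A\Lambda=0$. But $\ell$ is nonzero on a one-signed shear flow in a horizontal strip that avoids the body.

It follows that
$$q_\infty(\rho)=\frac1{16}\int_\Gamma\rho^2\,\partial_s\Lambda^s\,ds$$
takes every real value as $\rho$ ranges over the smooth even functions.

**Step 2: tangential modes.** If $d$ is tangential, then $P=0$, $\Lambda'=0$, and $f$ has density $\beta d^s$. Taking $d^s=\Lambda^s$ shows that the form $V_1-V_2=f(\Lambda)$ is not zero.

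Let $\hat L(\varpi)=(i\varpi M+A)^{-1}f$, and extend $Q$ by $Q(Y)=\int D\Lambda:\operatorname{Re}(Y\otimes\bar Y)$. For tangential modes, Plancherel's theorem gives
$$q=\frac1{2\pi}\int_{\mathbb R} Q(\hat L)\,d\varpi,\qquad q_\tau=\frac1\pi\int_{\mathbb R}(1-\cos\varpi\tau)\,Q(\hat L)\,d\varpi. \tag{31}$$

Let $d_N$ be the tangential mode whose sheet is $f_N=\sqrt N\rho(s)\sin Ns$, where $\rho$ is even and $N$ is a positive multiple of $2\pi/\operatorname{length}\Gamma$. We claim that, for fixed $\tau>0$,
$$q(d_N)\to q_\infty(\rho),\qquad q_\tau(d_N)\to2q_\infty(\rho)\qquad(N\to\infty). \tag{32}$$

The operator $(i\varpi M+A)^{-1}$ maps $\mathcal H$ to $H^2$ uniformly in $\varpi$. By duality, $|\hat L_N|\le C\|f_N\|_{H^{-3/2}(\Gamma)}\le C/N$. Together with (29), this gives
$$|\hat L_N(N^2y)|\le CN^{-1}\min(1,|y|^{-3/4}). \tag{33}$$
So the functions $h_N(y)=N^2Q(\hat L_N(N^2y))$ have a common integrable majorant.

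**Step 3: the limit of $h_N$.** Fix $y\ne0$ and put
$$\Xi(z)=\frac{e^{-z}-e^{-z\sqrt{1+iy}}}{iy}=\frac2\pi\int_0^\infty\frac{\xi\sin\xi z}{(1+\xi^2)(1+\xi^2+iy)}\,d\xi,\qquad\psi_N=N^{-3/2}\sin(Ns)\,\Xi(Nz).$$
In the flat half-cylinder, $\psi_N$ has vorticity
$$w_N=-\nabla^2\psi_N=\sqrt N\sin(Ns)\,e^{-Nz\sqrt{1+iy}},$$
and $\nabla^2w_N=iN^2y\,w_N$. Let $\phi\in H^2$ have bounded support and vanish at $z=0$. Integration by parts gives
$$iN^2y\int\nabla\psi_N\cdot\nabla\phi+\int\nabla^2\psi_N\,\nabla^2\phi=\int_{z=0}\sqrt N\sin(Ns)\,\partial_z\phi\,ds. \tag{34}$$

Let $Y_N\in\mathcal V$ have stream function $\rho\chi\psi_N$. For $\varphi\in\mathcal V$ take $\phi=\rho\chi\psi_\varphi$, so that the right side of (34) is $f_N(\varphi)$. The left side differs from $(iN^2yM+A)(Y_N,\varphi)$ by three kinds of terms:

* terms with an extra factor $O(z)$, coming from the metric;
* terms with at least one derivative fewer, where a derivative falls on the metric or on $\rho\chi$;
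* the boundary term of (5).

The rank-one part of $M$ does not contribute, since $\int Y_N=0$. A $j$-th derivative of $\psi_N$, multiplied by $z^l$, has $L^2$ norm $O(N^{j-l-2})$. By (8) and (9), each of the listed terms is therefore $O(N^{-1}\|\varphi\|+|\varphi|)$. Coercivity in the norm $\|\cdot\|_{N^{-2}}$ yields
$$|\hat L_N(N^2y)-Y_N|\le C_yN^{-2}.$$

To leading order,
$$Y_N=N^{-1/2}\rho\,\big(\sin(Ns)\,\Xi'(Nz),\,-\cos(Ns)\,\Xi(Nz)\big).$$
On $\Gamma$ the diagonal entries of $D\Lambda$ are $\partial_s\Lambda^s$ and $-\partial_s\Lambda^s$. The off-diagonal contribution contains $\sin(Ns)\cos(Ns)$ and averages out. Hence
$$h_N(y)\to\frac12\int_\Gamma\rho^2\partial_s\Lambda^s\,ds\int_0^\infty\big(|\Xi'|^2-|\Xi|^2\big)\,dz ,$$
and by (33) the convergence holds in $L^1(dy)$. Plancherel's theorem for the sine and cosine transforms gives
$$\frac1{2\pi}\int_{\mathbb R}\int_0^\infty\big(|\Xi'|^2-|\Xi|^2\big)\,dz\,dy=\frac1\pi\int_0^\infty\frac{\xi^4-\xi^2}{(1+\xi^2)^3}\,d\xi=\frac18 .$$
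This proves the first limit in (32). The second follows from the Riemann–Lebesgue lemma.

**Step 4: conclusion.** By (32), $q$ is not identically zero. The zero set of a nonzero continuous linear or quadratic form is closed and nowhere dense. With Theorem 4(a), this proves (a).

For (b), use (32) to choose a tangential mode $d^1$ with $q(d^1)=1$. By (31) and dominated convergence, $q_\tau(d^1)\to0$ as $\tau\to0$. Fix $\tau$ with $q_\tau(d^1)<\frac12$, and then $\rho$ with $q_\infty(\rho)=-\frac12$.

By (33), $\hat L_N$ is bounded in $L^2(\mathbb R;\mathcal H)$ and tends to zero uniformly, hence weakly. So the cross terms between $d^1$ and $d_N$ in (31) tend to zero. Therefore
$$q(d^1+d_N)\to\tfrac12,\qquad q_\tau(d^1+d_N)\to q_\tau(d^1)-1<-\tfrac12 .$$
For large $N$, the inequalities $q>0>q_\tau$ hold on a neighbourhood of $d^1+d_N$ in $\mathcal D$.

For a swimmer with such a mode, fix $\delta$ small, and then $\varepsilon$ small and $T$ large. Theorems 3 and 4 give two closed strokes whose final positions have opposite signs. Contract each to the constant stroke through $\theta_*+a(\theta-\theta_*)$, $0\le a\le1$. By (F3) and (F4), $x(\infty)$ is continuous in $a$. The intermediate value theorem finishes the proof. ∎

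## 5 The no-slip condition

We now show that the cancellation is not caused by slip. Impose $U=U_S$ on the boundary and let $\mathcal V_0=\mathcal H\cap H^1_0$. Then (4) holds in $\mathcal V_0'$, where $f_\theta$ vanishes. The boundary value of $W$ is $\dot\theta\sigma_\theta(s)\,\partial_s$, where $\sigma_\theta\partial_s$ is the pull-back of the tangential field $d_\theta-P_\theta$.

Let $\Sigma_\theta\in\mathcal V$ have boundary value $\sigma_\theta\partial_s$ and be $A_\theta$-orthogonal to $\mathcal V_0$. The no-slip Stokes coefficient is
$$V_1^{\rm ns}=V_2+\ell_\theta(\Sigma_\theta).$$

Take $\theta=\theta_0+\delta\,\Theta(t/\varepsilon)\in I$, where $\Theta$ is smooth, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The planar Galerkin method, applied also to the time-differentiated equation, gives a unique solution $W\in H^1_{\rm loc}([0,\infty);\mathcal V)$ starting from rest.

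**Theorem 6.** *Assume the no-slip condition, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^{3/4}$. Then*
$$\Big|x(\varepsilon)-\int_{\theta_0}^{\theta_0+\delta}V_2\,d\theta\Big|\le C\delta\varepsilon^{1/4},\qquad\Big|x(\infty)-\int_{\theta_0}^{\theta_0+\delta}V_1^{\rm ns}\,d\theta\Big|\le C\delta^2\varepsilon^{-3/4}.$$

*Proof.* Regard $A_\theta$ as an operator from $\mathcal V_0$ to $\mathcal V_0'$, and let $\Lambda_\theta=A_\theta^{-1}\ell_\theta\in\mathcal V_0$. Since $W-\dot\theta\Sigma_\theta\in\mathcal V_0$,
$$A_\theta(W,\Lambda_\theta)=\ell_\theta(W)-\dot\theta(V_1^{\rm ns}-V_2).$$
So (7) holds with $V_1^{\rm ns}$ in place of $V_1$.

Put $\eta=\delta\varepsilon^{-3/4}\le1$. Following Kato [14], let $K$ be the field with stream function $\dot\theta\,\sigma_\theta(s)\,z\,\chi(z/\sqrt\varepsilon)$. Then
$$|K|\le C\eta,\qquad\|K\|+\|K\|_{L^\infty}\le C\eta\varepsilon^{-1/2},\qquad\big|\tfrac d{dt}(M_\theta K)\big|\le C\eta/\varepsilon .$$
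Test the equation with $R=W-K\in\mathcal V_0$, and use $B_\theta(W,W,R)=-B_\theta(W,R,K)$. On $[0,\varepsilon]$ this gives
$$\tfrac d{dt}M_\theta(R,R)+c\|R\|^2\le C\varepsilon^{-1}(|R|^2+\eta^2).$$
Together with the energy inequality for $t\ge\varepsilon$, we obtain
$$\sup_t|W|^2+\int_0^\infty\|W\|^2dt\le C\eta^2. \tag{35}$$
The first assertion follows from (4), since $\int_0^\varepsilon|W|\,dt\le C\varepsilon\eta$.

Let $p=M_\theta W$. Integrating (4) over $[0,\varepsilon]$ and using (35), we find $\|p(\varepsilon)\|_{\mathcal V_0'}\le C\sqrt\varepsilon\,\eta$. For $t\ge\varepsilon$ put $\mathcal E=p(A_\theta^{-1}p)$ and test with $A_\theta^{-1}p$:
$$\tfrac12\dot{\mathcal E}+M_\theta(W,W)\le C|W|\|W\|\sqrt{\mathcal E}\le\tfrac12M_\theta(W,W)+C\|W\|^2\mathcal E .$$
Gronwall's lemma and (35) give $\int_0^\infty|W|^2dt\le C\varepsilon\eta^2$.

Finally, integrate (7) from $0$ to $\infty$. The total derivative contributes nothing, because $W(0)=0$ and $W(t)\to0$. The error is at most $C(\delta\eta+\varepsilon\eta^2)\le C\delta\eta$. ∎

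**Remark 2.** For $\varepsilon=\delta^{6/5}$, the Reynolds number $\delta/\varepsilon$ tends to infinity as $\delta\to0$. The swimmer has moved by $V_2\delta+o(\delta)$ when the snap ends, but it comes to rest at $V_1^{\rm ns}\delta+o(\delta)$.

## 6 Conclusions

For a smooth symmetric planar swimmer with Navier slip in a periodic cell, each of the two laws used in [2] is correct during its own phase. They cannot be joined directly, because the fluid remembers the fast phase. That memory is the sheet $\int f_\theta\,d\theta$, and its effect does not diminish as the stroke becomes faster.

For small strokes the resulting glide removes the first-order gain and leaves a quadratic one. A generic swimmer therefore cannot reverse by exchanging the fast and slow halves of a small stroke. A suitable delay does reverse an open set of swimmers, which gives a Newtonian counterpart to the role of the thermostat in [2]. No-slip strokes of fixed amplitude, unbounded fluids and three-dimensional swimmers are not covered here.
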